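# A Short Convergence Proof for a Splitting Algorithm for the ℓ₁-norm Regularized Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Ling and Xu proposed a prediction-correction algorithm for the ℓ₁-norm regularized split feasibility problem in $\mathbb R^n$. They proved that it converges globally when the linearization parameter satisfies $\rho_1\ge\|A\|^2$, where $A$ is the matrix of the problem. We derive their theorem from one short lemma and a compactness argument. The numerator of the step size is a continuous function of the iterate that vanishes only at solutions, and the descent inequality forces it to vanish at a cluster point. The proof needs no bound on the step size, no estimate of the search direction, no maximal monotonicity, and no limit of subgradients. It works under the weaker condition $\rho_1>\|A\|^2-\frac34\gamma$, where $\gamma$ is the penalty parameter. A one-dimensional example shows that this condition cannot be relaxed in general.

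## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^n$ and $\mathcal Q\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $A$ be an $m\times n$ matrix. The *split feasibility problem* (SFP) of Censor and Elfving [5] asks for a point of $\mathcal C$ that $A$ maps into $\mathcal Q$. To favor sparse points, one fixes $\sigma>0$, sets

$$
f(x):=\tfrac12\|Ax-P_{\mathcal Q}Ax\|^2,\qquad g(z):=\sigma\|z\|_1,
$$

and solves the regularized problem

$$
\min\{\,f(x)+g(z)\mid x=z,\ x\in\mathcal C,\ z\in\mathbb R^n\,\}. \tag{1.1}
$$

He, Ling and Xu [10] treat (1.1) by a linearized step of the *alternating direction method of multipliers* (ADMM), followed by a correction along a direction $\mathbf d$ with step size $\phi/\|\mathbf d\|_M^2$. Their main result [10, Theorem 3.2] is that the iterates converge to a primal-dual solution whenever $\rho_1\ge\|A\|^2$.

Their proof consists of three lemmas and two theorems. It first shows that $-\mathbf d$ is a descent direction for the distance to a solution. It then bounds $\phi$ from below and $\|\mathbf d\|_M^2$ from above in terms of the prediction residual, which gives a uniform lower bound on the step size. A contraction inequality follows, so the residual tends to zero. The last stage is a passage to the limit in a variational inequality that contains subgradients of $g$.

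We know of no other proof written for this algorithm. The closest general results are those of Giselsson [7] on nonlinear forward-backward splitting and of Bùi and Combettes [2] on warped proximal iterations. They hold in Hilbert spaces, and their proofs follow a similar plan. Strong monotonicity and Lipschitz continuity of a kernel drive the residual to zero ([7, Proposition 7 and Theorem 2], [2, Remark 4.3]). Closedness of the graph of a maximal monotone operator then identifies the cluster points ([7, Proposition 6], [2, Theorem 4.2]).

Our proof keeps the descent step and omits both later stages. We regard $\phi$ and $\mathbf d$ as continuous functions of the current point and prove that

$$
\langle \mathbf w-\mathbf w^*,M\mathbf d(\mathbf w)\rangle\ \ge\ \phi(\mathbf w)\ \ge\ 0
$$

for every solution $\mathbf w^*$, with $\phi(\mathbf w)=0$ only if $\mathbf w$ is a solution. A cluster point is then identified by taking a limit in one scalar inequality.

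The individual tools are known. We use the auxiliary multiplier from the ADMM analyses of He and Yuan [8] and Cai et al. [4]; see also [9, (2.17)]. Separating an iterate from the solutions by means of a point in the graph of a monotone operator is the principle of Solodov and Svaiter [13]. The compactness argument is of the kind used for Polyak's step size [11] and for continuous paracontractions [6]. Our contribution is to show that together they settle the convergence of this algorithm directly. None of the convergence results in these papers, and no lemma of [10], is used.

Section 2 recalls the convex analysis that we need. Section 3 states the algorithm and proves its convergence. Section 4, on which that proof does not depend, recovers the quantitative estimates of [10] and shows that our parameter range is sharp. Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a symmetric positive definite matrix $M$, put $\|\mathbf w\|_M^2:=\langle\mathbf w,M\mathbf w\rangle$. A set-valued operator $T$ is *monotone* if $\langle a-b,p-q\rangle\ge0$ whenever $p\in T(a)$ and $q\in T(b)$.

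We use the following textbook facts [1]. If $h$ is proper, lower semicontinuous and convex, then $\partial h$ is monotone. Its proximity operator $\mathbf{prox}_h(y):=\arg\min_p\{h(p)+\frac12\|p-y\|^2\}$ is nonexpansive and satisfies

$$
p=\mathbf{prox}_h(y)\iff y-p\in\partial h(p). \tag{2.1}
$$

For the indicator function of $\mathcal C$, the proximity operator is the projection $P_{\mathcal C}$ and the subdifferential is the normal cone $N_{\mathcal C}$, which is empty outside $\mathcal C$. The function $f$ is convex, and $\nabla f=A^\top(I-P_{\mathcal Q})A$ is Lipschitz continuous with constant $L:=\|A\|^2$ (see [3]).

In [10], a *solution* is a point $\mathbf w^*=(x^*,z^*,\lambda^*)$ of $\Omega:=\mathcal C\times\mathbb R^n\times\mathbb R^n$ that satisfies, for some $\zeta^*\in\partial g(z^*)$, the variational inequality

$$
\big\langle \mathbf w-\mathbf w^*,\ (\nabla f(x^*)-\lambda^*,\ \zeta^*+\lambda^*,\ x^*-z^*)\big\rangle\ge0\qquad\text{for all }\mathbf w\in\Omega. \tag{2.2}
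$$

By the definition of the normal cone, this means $0\in T(\mathbf w^*)$, where

$$
T(x,z,\lambda):=\big(\nabla f(x)+N_{\mathcal C}(x)-\lambda\big)\times\big(\partial g(z)+\lambda\big)\times\{x-z\}.
$$

The operator $T$ is monotone, because $\nabla f$, $N_{\mathcal C}$ and $\partial g$ are monotone and the linear map $(x,z,\lambda)\mapsto(-\lambda,\lambda,x-z)$ is skew-symmetric.

A solution always exists. Indeed, the continuous coercive function $f+g$ has a minimizer $x^*$ on $\mathcal C$. Since $f$ and $g$ are finite everywhere, the subdifferential sum rule [12, Theorem 23.8] gives $\zeta^*\in\partial g(x^*)$ with $0\in\nabla f(x^*)+N_{\mathcal C}(x^*)+\zeta^*$. Thus $(x^*,x^*,-\zeta^*)$ is a solution.

## 3 Algorithm and Its Convergence Analysis

### 3.1 Algorithm

Fix $\rho_1\ge0$, $\rho_2>0$, $\gamma>0$ and $\tau\in(0,2)$. The predictor $\widetilde{\mathbf w}=(\tilde x,\tilde z,\tilde\lambda)$ of a point $\mathbf w=(x,z,\lambda)\in\mathbb R^{3n}$ is given by

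$$
\begin{aligned}
\tilde z&=\mathbf{prox}_{g/(\gamma+\rho_2)}\Big(\frac{\gamma x-\lambda+\rho_2z}{\gamma+\rho_2}\Big),\\
\tilde x&=P_{\mathcal C}\Big(\frac{\rho_1x+\gamma\tilde z+\lambda-\nabla f(x)}{\rho_1+\gamma}\Big),\\
\tilde\lambda&=\lambda-\gamma(\tilde x-\tilde z).
\end{aligned}\tag{3.1}
$$

The first line is componentwise shrinkage with threshold $\sigma/(\gamma+\rho_2)$. With

$$
M:=\operatorname{diag}\big((\rho_1+\gamma)I,\ \rho_2I,\ \gamma^{-1}I\big),\qquad \eta:=\nabla f(x)-\nabla f(\tilde x),
$$

define

$$
\begin{aligned}
\mathbf d(\mathbf w)&:=\mathbf w-\widetilde{\mathbf w}-M^{-1}(\eta,0,0),\\
\phi(\mathbf w)&:=\langle\mathbf w-\widetilde{\mathbf w},M\mathbf d(\mathbf w)\rangle+\langle\lambda-\tilde\lambda,\,x-\tilde x\rangle.
\end{aligned}\tag{3.2}
$$

Both $\mathbf d$ and $\phi$ are continuous on $\mathbb R^{3n}$, since they are built from continuous maps.

**Algorithm 1** (He, Ling and Xu [10]) Choose $\mathbf w^0\in\mathbb R^{3n}$. For $k=0,1,2,\dots$, set

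$$
\mathbf w^{k+1}=\mathbf w^k-\tau\alpha_k\,\mathbf d(\mathbf w^k),\qquad \alpha_k=\frac{\phi(\mathbf w^k)}{\|\mathbf d(\mathbf w^k)\|_M^2}. \tag{3.3}
$$

If $\mathbf d(\mathbf w^k)=0$, we put $\alpha_k=0$.

### 3.2 Convergence Analysis

**Lemma 3.1** *Suppose that $\rho_1>\|A\|^2-\frac34\gamma$. For every $\mathbf w\in\mathbb R^{3n}$ and every solution $\mathbf w^*$,*

$$
\langle\mathbf w-\mathbf w^*,M\mathbf d(\mathbf w)\rangle\ \ge\ \phi(\mathbf w)\ \ge\ 0. \tag{3.4}
$$

*If $\phi(\mathbf w)=0$, then $\mathbf w$ is a solution.*

*Proof* Put $u:=x-\tilde x$, $v:=z-\tilde z$ and $s:=\tilde x-\tilde z$, so that

$$
M\mathbf d(\mathbf w)=\big((\rho_1+\gamma)u-\eta,\ \rho_2v,\ s\big).
$$

Let $\hat\lambda:=\tilde\lambda-\gamma u=\lambda-\gamma(x-\tilde z)$ and $\widehat{\mathbf w}:=(\tilde x,\tilde z,\hat\lambda)$. By (2.1), the first two lines of (3.1) say that

$$
\rho_2v-\hat\lambda\in\partial g(\tilde z),\qquad (\rho_1+\gamma)u+\hat\lambda-\nabla f(x)\in N_{\mathcal C}(\tilde x).
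$$

Also, the last term of $\phi$ in (3.2) is $\gamma\langle s,u\rangle=\langle\widetilde{\mathbf w}-\widehat{\mathbf w},M\mathbf d(\mathbf w)\rangle$. Therefore

$$
M\mathbf d(\mathbf w)\in T(\widehat{\mathbf w})\qquad\text{and}\qquad \phi(\mathbf w)=\langle\mathbf w-\widehat{\mathbf w},M\mathbf d(\mathbf w)\rangle. \tag{3.5}
$$

Since $0\in T(\mathbf w^*)$, monotonicity gives $\langle\widehat{\mathbf w}-\mathbf w^*,M\mathbf d(\mathbf w)\rangle\ge0$, which is the first inequality in (3.4).

Next, $\mathbf w-\widehat{\mathbf w}=(u,v,\gamma(u+s))$ and $\langle u,\eta\rangle\le L\|u\|^2$, so

$$
\begin{aligned}
\phi(\mathbf w)&=(\rho_1+\gamma)\|u\|^2-\langle u,\eta\rangle+\rho_2\|v\|^2+\gamma\langle u+s,s\rangle\\
&\ge\big(\rho_1+\tfrac34\gamma-L\big)\|u\|^2+\rho_2\|v\|^2+\gamma\big\|s+\tfrac12u\big\|^2.
\end{aligned}\tag{3.6}
$$

The three coefficients are positive. Hence $\phi(\mathbf w)\ge0$, and equality forces $u=v=s=0$. In that case $\widehat{\mathbf w}=\mathbf w$ and $\mathbf d(\mathbf w)=0$, so (3.5) gives $0\in T(\mathbf w)$. □

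**Theorem 3.1** *Suppose that $\rho_1>\|A\|^2-\frac34\gamma$, as is the case whenever $\rho_1\ge\|A\|^2$. Then, from every starting point, the sequence $\{\mathbf w^k\}$ of Algorithm 1 converges to a solution of (2.2).*

*Proof* Let $\mathbf w^*$ be any solution. Write $\delta_k:=\|\mathbf w^k-\mathbf w^*\|_M^2$, $\mathbf d_k:=\mathbf d(\mathbf w^k)$ and $\phi_k:=\phi(\mathbf w^k)$. By (3.3) and (3.4), we have $\alpha_k\ge0$ and $\alpha_k\|\mathbf d_k\|_M^2=\phi_k$, even when $\mathbf d_k=0$. Using (3.4) again,

$$
\delta_k-\delta_{k+1}=2\tau\alpha_k\langle\mathbf w^k-\mathbf w^*,M\mathbf d_k\rangle-\tau^2\alpha_k\phi_k\ \ge\ \tau(2-\tau)\alpha_k\phi_k\ \ge\ 0. \tag{3.7}
$$

Thus $\{\delta_k\}$ is nonincreasing, $\delta_k-\delta_{k+1}\to0$, and a subsequence of $\{\mathbf w^k\}$ converges to some point $\mathbf w^\infty$. Multiplying (3.7) by $\|\mathbf d_k\|_M^2$ gives

$$
\tau(2-\tau)\,\phi(\mathbf w^k)^2\le\|\mathbf d(\mathbf w^k)\|_M^2\,(\delta_k-\delta_{k+1}).
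$$

Since $\phi$ and $\mathbf d$ are continuous, the limit along the subsequence yields $\phi(\mathbf w^\infty)=0$. By Lemma 3.1, $\mathbf w^\infty$ is a solution.

We may therefore take $\mathbf w^*=\mathbf w^\infty$. The nonincreasing sequence $\{\delta_k\}$ then has a subsequence that tends to zero, so $\mathbf w^k\to\mathbf w^\infty$. □

This completes the proof of [10, Theorem 3.2].

**Remark 3.1** The form of $g$ was used only to show that a solution exists. Theorem 3.1 therefore holds for every proper, lower semicontinuous convex $g$ for which (2.2) is solvable. This is the setting of [10, Remark 3.1].

**Remark 3.2** The final passage to the limit in [10] appeals to continuity of the map in (2.2). That map contains a subgradient of the ℓ₁-norm, so this step requires an additional closedness argument. The issue does not arise above, because subgradients occur only in Lemma 3.1, where no limit is taken.

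**Remark 3.3** Relation (3.5) also explains the connection with [2,7]. For the kernel

$$
K(x,z,\lambda):=\big((\rho_1+\gamma)x-\nabla f(x),\ \rho_2z,\ \gamma^{-1}\lambda-x\big)
$$

we have $M\mathbf d(\mathbf w)=K(\mathbf w)-K(\widehat{\mathbf w})$, so Algorithm 1 is a warped proximal iteration. To deduce convergence from [7, Theorem 2], one would still need (3.5), together with a computation like (3.6) for the strong monotonicity of $K$. One would further need the Lipschitz continuity of $K$, the maximality of $T$, and the proof of that general theorem.

## 4 Step Size and Parameter Range

Although the proof above makes no use of the step size bound and the contraction inequality of [10, Lemma 3.3 and Theorem 3.1], both follow quickly from (3.5).

**Proposition 4.1** *Suppose that $\rho_1\ge\|A\|^2$, and let $c:=\min\{\gamma/2,\ \rho_2,\ 1/(2\gamma)\}$. Then $\alpha_k\ge\frac12$ whenever $\mathbf d(\mathbf w^k)\ne0$. Moreover, for every solution $\mathbf w^*$ and every $k$,*

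$$
\|\mathbf w^{k+1}-\mathbf w^*\|_M^2\le\|\mathbf w^k-\mathbf w^*\|_M^2-\tfrac12\tau(2-\tau)\,c\,\|\mathbf w^k-\widetilde{\mathbf w}^k\|^2. \tag{4.1}
$$

*Proof* In the notation of Lemma 3.1, $\mathbf w-\widehat{\mathbf w}-\mathbf d(\mathbf w)=(\eta/(\rho_1+\gamma),\,0,\,\gamma u)$. Since $\|\eta\|\le\rho_1\|u\|$,

$$
\|\mathbf w-\widehat{\mathbf w}-\mathbf d(\mathbf w)\|_M^2=\frac{\|\eta\|^2}{\rho_1+\gamma}+\gamma\|u\|^2\le(\rho_1+\gamma)\|u\|^2\le\|\mathbf w-\widehat{\mathbf w}\|_M^2.
$$

Expanding the left side and using (3.5) gives $\|\mathbf d(\mathbf w)\|_M^2\le2\phi(\mathbf w)$. This proves the first claim, and hence $\alpha_k\phi_k\ge\frac12\phi_k$ for all $k$.

Since $\mathbf w-\widetilde{\mathbf w}=(u,v,\gamma s)$ and $\langle u,s\rangle\ge-\frac12\|u\|^2-\frac12\|s\|^2$, the first line of (3.6) gives

$$
\phi(\mathbf w)\ge\tfrac\gamma2\|u\|^2+\rho_2\|v\|^2+\tfrac\gamma2\|s\|^2\ge c\,\|\mathbf w-\widetilde{\mathbf w}\|^2.
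$$

Now (4.1) follows from (3.7). □

In [10], the place of $\frac12$ is taken by $c/C_{\max}$ with $C_{\max}\ge1/\gamma$. That number is at most $\frac12$, so (4.1) implies the inequality stated there. Step size bounds of this kind are familiar for descent methods built on ADMM without linearization; see [14].

The next example shows that the hypothesis of Theorem 3.1 is sharp.

**Proposition 4.2** *Let $L>0$ and $0\le\rho_1\le L-\frac34\gamma$. Take $n=m=1$, $\mathcal C=\mathbb R$, $\mathcal Q=\{0\}$ and $A=\sqrt L$. Then there is a starting point, not a solution, from which Algorithm 1 never moves.*

*Proof* Here $\nabla f(x)=Lx$, the only solution is the origin, and $\mathbf d(0)=0$. Since $L-\rho_1\ge\frac34\gamma$, there is $\theta\le-\frac12$ with $\gamma(1+\theta+\theta^2)=L-\rho_1$. For $t>0$, define $\mathbf w^0=(x,z,\lambda)$ by

$$
x=(1+\theta)t,\qquad z=0,\qquad\lambda=Lx-\rho_1t+\gamma\theta t.
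$$

Choose $t$ so small that $|\gamma x-\lambda|\le\sigma$. Then (3.1) gives $\tilde z=0$ and $\tilde x=\theta t$, so $(u,v,s,\eta)=(t,0,\theta t,Lt)$. The first line of (3.6) holds regardless of the size of $\rho_1$, and it gives

$$
\phi(\mathbf w^0)=\big(\rho_1-L+\gamma(1+\theta+\theta^2)\big)t^2=0.
$$

Because $s\neq0$, we have $\mathbf d(\mathbf w^0)\ne0$, and in particular $\mathbf w^0\ne0$. Thus $\alpha_0=0$, and every iterate equals $\mathbf w^0$, which is not a solution. □

## 5 Conclusions

After a shift of the multiplier, the direction and step size of the He–Ling–Xu algorithm are described by one point in the graph of a monotone operator. Its convergence then follows from monotonicity, one completed square, and the continuity of $\phi$ and $\mathbf d$. The argument covers all parameters allowed in [10] and extends to the sharp range $\rho_1>\|A\|^2-\frac34\gamma$. Like the original theorem, it is finite-dimensional, and it does not replace the weak convergence results of [2,7] in Hilbert spaces.
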